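# On the Average-Case Complexity of the Nucleolus of Single Market Production-Distribution Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a production-distribution game, companies pool their demands and capacities and share the resulting profit. Baïou, Oriolo and Stauffer compute the nucleolus in polynomial time when there are no capacities and the number of markets is fixed. They ask whether capacities make the problem hard with a single market. We show that, under a standard worst-case assumption on lattices, it is hard even on *random* instances. Our model has $n$ companies, one market, and independent uniform margins, demands and capacities, with mean capacity above mean demand.

- *Hardness on average.* Suppose that a polynomial-time algorithm computes the nucleolus on a constant fraction of the instances, however small, for all large $n$. Then the shortest independent vectors problem can be approximated within a polynomial factor on *every* lattice in randomized polynomial time. The same holds if the algorithm only finds a point of the least core, finds a characterization set, or approximates the nucleolus within $n^{-31}2^{-n}$.
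- *The precision is optimal up to a polynomial factor.* With probability tending to one, the nucleolus differs from Owen's dual allocation but lies within $n^{3}2^{-n}$ of it.

In this model, linear programming duality thus gives the nucleolus to $n-O(\log n)$ binary places, and a further $O(\log n)$ places are as hard as worst-case lattice problems. Proofs are collected in the appendix.

## 1 Introduction

A set $N=[n]=\{1,\dots,n\}$ of companies sells one commodity in one market. Company $i$ owns a demand $d_i$, can produce up to $q_i$ units, and earns a margin $\alpha_i$ on each unit it produces. We write $d(S)=\sum_{i\in S}d_i$, and likewise for other vectors. A coalition $S$ may reassign its demand among its members, so its value is

$$v(S)=\max\Big\{\sum_{i\in S}\alpha_iy_i:\ y(S)\le d(S),\ \ 0\le y_i\le q_i\ \ (i\in S)\Big\}.$$

This is the single market case of the *production-distribution game* of Baïou, Oriolo and Stauffer [3]. They find its nucleolus in time $O(n^4)$ when the capacities never bind. Their main open question is whether the capacitated problem is hard.

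A worst-case reduction would not tell us whether the difficulty arises on ordinary data. We therefore study the **random game**. Fix a rational $Q>1$. Draw each $\alpha_i$ and $d_i$ uniformly from $[0,1]$ and each $q_i$ uniformly from $[0,Q]$, all independently. An algorithm receives these numbers truncated to $2n$ binary places. The truncated data define the *rounded game*.

The *excess* of $S$ at $x$ is $x(S)-v(S)$. Among the vectors with $x(N)=v(N)$, the *core* consists of those with no negative excess. The *nucleolus* lexicographically maximizes the vector of excesses sorted in nondecreasing order [20]. It belongs to the *least core*, the set of optimal vectors in the first program of the Maschler scheme [17]:

$$\epsilon^*=\max\{\epsilon:\ x(N)=v(N),\ \ x(S)-v(S)\ge\epsilon\ \text{ for all }\emptyset\ne S\subsetneq N\}.\tag{1}$$

Call $x$ **$\xi$-optimal** if $|x(N)-v(N)|\le\xi$ and $x(S)-v(S)\ge\epsilon^*-\xi$ for all $\emptyset\neq S\subsetneq N$.

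The shortest independent vectors problem (SIVP) asks for $\kappa$ linearly independent vectors of a given $\kappa$-dimensional lattice, the longest being as short as possible. It is a standard assumption in cryptography that no randomized polynomial-time algorithm approximates it within a polynomial factor.

**Theorem 1.** *Fix $\rho>0$. Suppose that a randomized polynomial-time algorithm returns an $n^{-30}2^{-n}$-optimal vector of the random game with probability at least $\rho$, for all large $n$. Then SIVP can be approximated within a factor $\tilde O(\kappa^2)$, on every lattice of dimension $\kappa$, in randomized polynomial time.*

A *characterization set* is a family of coalitions whose excesses alone determine the nucleolus (see [3]).

**Corollary 1.** *The conclusion of Theorem 1 also holds if the algorithm instead returns, with probability at least $\rho$, one of the following:*

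1. *the nucleolus, or any least core point, of the rounded game;*
2. *a vector within $n^{-31}2^{-n}$ of the nucleolus of the random game in every coordinate;*
3. *an explicit characterization set for the rounded game.*

Exponential precision is necessary here. Let $\gamma$ be the core allocation that Owen [19] derives from the dual of the program defining $v(N)$. It is given by a closed formula (Section 3).

**Theorem 2.** *In the random game, with probability $1-o(1)$, the core has dimension $n-1$, the vector $\gamma$ is not the nucleolus, and every core point $x$ satisfies $\|x-\gamma\|_\infty\le n^32^{-n}$. Moreover, for every $\zeta>0$ there is a constant $C$ such that, for large $n$,*

$$\Pr\big[C^{-1}\le n^{3/2}2^n\epsilon^*\le C\big]\ge1-\zeta.$$

The difficulty in Theorem 1 is that the reduction cannot build gadgets, since its instances must be random. Nor can it check the answers it receives, most of which may be wrong. We get around this by differentiating $\epsilon^*$ with respect to the demands. The gradient can be recovered from an unreliable algorithm. In a typical game it is a combination of boundedly many coalitions, each of which matches demand to capacity almost exactly. Rounding a multiple of the gradient then gives a small integer combination of the data that is nearly zero, and finding one is as hard as SIVP.

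### Structure of the document

Section 2 discusses earlier work. Section 3 describes Owen's allocation and the properties of a typical game. Section 4 analyses the least core and yields Theorem 2. Section 5 gives the reduction behind Theorem 1. Section 6 lists open questions.

## 2 Relation to earlier work

Production-distribution games are linear production games [3, 19]. Computing the nucleolus is NP-hard in that larger class [6], and hardness is also known for weighted voting games [7] and graph games [11]. These results concern the worst case. We know of no earlier hardness result for the nucleolus of a game with independent random data. As is usual for average-case results, our assumption is stronger than $\mathrm P\ne\mathrm{NP}$.

The shrinking of the core in large markets is classical [19, 5], and polynomial rates are known for random assignment markets [12, 13]. The exponential rate in Theorem 2 comes from random subset sums. Their natural scale $\sqrt n\,2^{-n}$ was identified by Karmarkar, Karp, Lueker and Odlyzko [14]; see also [4]. Lemma 2 is a variant of their second moment method.

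Reductions from worst-case lattice problems to random instances began with Ajtai [1]. We use the version of Micciancio and Regev [18], as stated in [9]. The closest work to ours is that of Vafa and Vaikuntanathan [21], who base the hardness of random number partitioning on lattices. Our last step, from integer combinations to lattices, is known in substance (see [16, 21]). What is new is the passage from a payoff vector to such a combination.

That passage borrows four ideas:

- approximate supporting prices for core points [2];
- finite differences of convex functions at random points [15];
- recovering a linear function from a mostly wrong oracle [10];
- rounding by simultaneous Diophantine approximation [8].

## 3 Capacitated single market games

Number the companies so that $\alpha_1>\dots>\alpha_n$. The pairs $(d_i,q_i)$ keep their distribution and remain independent of $\alpha$. The reduction can undo this numbering by a random permutation before each call to the algorithm. We ignore events of probability zero.

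The *marginal company* is the index $k$ with $q([k-1])<d(N)<q([k])$. In the grand coalition, the companies before $k$ produce at capacity and those after $k$ are idle. Company $k$ produces $y_k=d(N)-q([k-1])$. Owen's allocation is

$$\gamma_i=\alpha_kd_i+\max(\alpha_i-\alpha_k,0)\,q_i.$$

Let $e(S)=\gamma(S)-v(S)$ and $P=N\setminus\{k\}$. The *net supply* of $i\in P$ is $w_i=q_i-d_i$ if $i<k$, and $w_i=-d_i$ if $i>k$. Note that $|w_i|\le Q$. For any coalition $S$ put

$$I_S=\big[\,q(S\cap[k-1]),\ q(S\cap[k])\,\big].$$

The *imbalance* $\sigma(S)$ is $d(S)$ minus the point of $I_S$ nearest to $d(S)$.

**Lemma 1.** *Suppose that $1<k<n$, and let $g=\min(\alpha_{k-1}-\alpha_k,\ \alpha_k-\alpha_{k+1})$.*

1. *As a function of $d(S)$, with $k$ fixed, $e(S)$ is convex, piecewise linear and zero on $I_S$. Outside $I_S$ its slope has the sign of $\sigma(S)$ and absolute value in $[g,1]$. Hence $g|\sigma(S)|\le e(S)\le|\sigma(S)|$.*
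2. *If $S\subseteq P$, then $\sigma(S)=-w(S)$. If also $k-1,k+1\in S$ and $|w(S)|\le\min_iq_i$, then $e(S)\le(\alpha_{k-1}-\alpha_{k+1})|w(S)|$.*
3. *If $R\subseteq P$, then $|\sigma(N\setminus R)|$ is the distance from $y_k+w(R)$ to $[0,q_k]$.*

A coalition without the marginal company therefore has small excess at $\gamma$ only if its net supplies nearly cancel. The next lemma provides such coalitions.

**Lemma 2.** *Let $w_1,\dots,w_r$ be independent, each uniform on an interval of length one in $[-Q,Q]$. Let $U\subseteq[r]$ have one or two elements, and let $0<t\le2^{-r/2}$. Then*

$$\Pr\big[\,|w([r])|\le Q,\text{ and }|w(S)|>t\text{ for all }S\supseteq U\,\big]\le C\,2^{-r}/t+Ce^{-cr},$$

*where $c,C>0$ depend only on $Q$.*

From now on $\tau=\sqrt n\,2^{-n}$, we fix $\zeta>0$, and $n$ is large. The letters $c$ and $C$ denote positive constants that depend only on $Q$ and $\zeta$ and may change from line to line. Given $\delta>0$, call $i\in P$ a *small seller* if $w_i\in[\delta/4,\delta/2]$, and a *small buyer* if $-w_i\in[\delta/4,\delta/2]$.

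**Lemma 3.** *There is a constant $\delta>0$ such that the following hold with probability at least $1-\zeta$.*

1. *The marginal company exists, $|k-n/Q|\le C\sqrt n$, and $\delta\le y_k\le q_k-\delta$. Both $\alpha_{k-1}-\alpha_k$ and $\alpha_k-\alpha_{k+1}$ lie in $[c/n,C/n]$.*
2. *The number $e_1=\min\{e(S):\emptyset\ne S\subseteq P\}$ lies in $[c\tau/n,\ C\tau/n]$.*
3. *Every nonempty $S\subseteq P$ with $|w(S)|\le n\tau$ contains at least $cn$ small sellers and at least $cn$ small buyers.*
4. *Every $i\in P$ belongs to some $S\subseteq P$ with $|w(S)|\le n^22^{-n}$.*

*Call such a game* typical. *For every $L>0$, the number $X_L$ of coalitions with $0<|\sigma(S)|\le L\tau$ satisfies $\mathbb E[X_L\mathbf 1_{\rm typical}]\le CL$.*

## 4 The least core of a typical game

Write a vector with $x(N)=v(N)$ as $x=\gamma-z$, so that $z(N)=0$. Every proper nonempty coalition is either a nonempty $S\subseteq P$ or the complement of a nonempty $R\subseteq P$. The two kinds have excesses

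$$e(S)-z(S)\qquad\text{and}\qquad e(N\setminus R)+z(R).\tag{2}$$

Put $b=e_1/n$. In the core, a group of companies cannot gain much over Owen's allocation unless its net supply is large.

**Lemma 4.** *In a typical game, $b\le\epsilon^*\le Cb$. Moreover, every core point $\gamma-z$ satisfies*

$$z(R)\ge-Cb\,(1+|w(R)|)\qquad\text{for all }R\subseteq P.$$

Theorem 2 follows from Lemmas 3 and 4. For Theorem 1 we also need the dual of (1).

Call a probability distribution $\lambda$ on the proper nonempty coalitions *balanced* if all companies have the same probability $\pi(\lambda)$ of being left out. Every such coalition leaves someone out, so $\pi(\lambda)\ge1/n$. Linear programming duality gives

$$\epsilon^*=\min_{\lambda}\Big[(1-\pi(\lambda))\,v(N)-\sum_S\lambda_Sv(S)\Big]=\min_\lambda\sum_S\lambda_S\,e(S),\tag{3}$$

where $\lambda$ ranges over the balanced distributions.

**Lemma 5.** *There is a constant $r_0$ such that the following hold in every typical game.*

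1. *If $\lambda$ is optimal in (3) and $\lambda_S>0$, then $|\sigma(S)|\le C\tau$.*
2. *If $x$ is $\xi$-optimal, then $\min\{x(S)-v(S):1\le|N\setminus S|\le r_0\}$ is within $3\xi$ of $\epsilon^*$.*

By the first part and the bound on $X_L$, an optimal $\lambda$ usually involves only boundedly many coalitions with $e(S)>0$. The second part turns a payoff vector into an estimate of $\epsilon^*$ in polynomial time.

## 5 From the nucleolus to short lattice vectors

Let $\xi=n^{-30}2^{-n}$. The reduction generates its own random reals and calculates with $n^2$ binary places. The resulting errors are negligible against all tolerances below, and we omit them.

### 5.1 Recovering the gradient

For fixed $\alpha$ and $q$, let $F(d)=\epsilon^*$. This function is continuous and piecewise linear, hence differentiable almost everywhere.

**Lemma 6.** *Suppose that a randomized polynomial-time algorithm estimates $\epsilon^*$ within $4\xi$ on the random game with probability $\rho'$. Then a randomized polynomial-time algorithm finds $\tilde G$ with $\|\tilde G-\nabla F(d)\|_\infty\le n^{-3}$, with probability at least $\rho'-O(1/n)$.*

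### 5.2 Rounding the gradient

The gradient combines incidence vectors of coalitions with unknown real coefficients. We do not need to separate these coalitions. It is enough to find a multiple of the gradient whose coefficients are all close to integers.

**Lemma 7.** *Under the hypothesis of Theorem 1, there are a constant $C$ and a randomized polynomial-time algorithm with the following property. Given $u$ uniform in $[0,1]^{2n}$, it finds with probability at least $\rho/2$ a nonzero $y\in\mathbb Z^{2n}$ such that $\|y\|_\infty\le C$ and $|\langle y,u\rangle|\le C\tau$.*

### 5.3 Lattices

Theorem 1 follows from Lemma 7 and the following published result.

**Theorem 3** ([18]; Proposition 5.7 in the full version of [9])**.** *Let $m$ and $B$ be polynomially bounded in $\kappa$, and let $p\ge B\cdot\omega(\sqrt{\kappa\log\kappa})$ be prime. Suppose that a randomized polynomial-time algorithm, given a uniform $A\in\mathbb Z_p^{\kappa\times m}$, finds with non-negligible probability a nonzero $y\in\mathbb Z^m$ with $Ay\equiv0\pmod p$ and $\|y\|_2\le B$. Then SIVP in dimension $\kappa$ can be approximated within $B\cdot\tilde O(\sqrt\kappa)$ in the worst case, in randomized polynomial time.*

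## 6 Open questions and a final remark

Our reduction needs a constant success probability, because the constants of Lemma 3 grow as $\zeta$ tends to zero. Is an inverse polynomial success probability already hard to achieve?

We also do not treat random games with two or more markets. These can have several marginal companies, and our bound on the number of relevant coalitions does not carry over.

Finally, the condition $Q>1$ matters. If $Q<1$, then $q(N)\le d(N)-1$ with probability $1-o(1)$. In that case $v(N)-v(N\setminus\{i\})=\alpha_iq_i$ for all $i$. These numbers sum to $v(N)$, so the core is a single point. Without capacities the nucleolus is again easy to compute [3]. Hardness appears in between, where capacities bind and some companies stay idle.

## References

1. M. Ajtai. Generating hard instances of lattice problems. *STOC*, 1996.
2. R. M. Anderson. An elementary core equivalence theorem. *Econometrica* 46, 1978.
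3. M. Baïou, G. Oriolo, G. Stauffer. On the nucleolus of a class of linear production games. arXiv:2211.04105.
4. C. Borgs, J. Chayes, B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms* 19, 2001.
5. G. Debreu. The rate of convergence of the core of an economy. *J. Math. Econ.* 2, 1975.
6. X. Deng, Q. Fang, X. Sun. Finding nucleolus of flow game. *J. Comb. Optim.* 18, 2009.
7. E. Elkind, L. A. Goldberg, P. W. Goldberg, M. Wooldridge. On the computational complexity of weighted voting games. *Ann. Math. Artif. Intell.* 56, 2009.
8. A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.
9. C. Gentry, C. Peikert, V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. *STOC*, 2008.
10. O. Goldreich, L. A. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
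11. G. Greco, E. Malizia, L. Palopoli, F. Scarcello. The complexity of the nucleolus in compact games. *ACM Trans. Comput. Theory* 7, 2014.
12. A. Hassidim, A. Romm. An approximate "law of one price" in random assignment games. arXiv:1404.6103.
13. Y. Kanoria, D. Saban, J. Sethuraman. The size of the core in assignment markets. arXiv:1407.2576.
14. N. Karmarkar, R. M. Karp, G. S. Lueker, A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.* 23, 1986.
15. Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.
16. V. Lyubashevsky, A. Palacio, G. Segev. Public-key cryptographic primitives provably as secure as subset sum. *TCC*, 2010.
17. M. Maschler, B. Peleg, L. S. Shapley. Geometric properties of the kernel, nucleolus, and related solution concepts. *Math. Oper. Res.* 4, 1979.
18. D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37, 2007.
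19. G. Owen. On the core of linear production games. *Math. Program.* 9, 1975.
20. D. Schmeidler. The nucleolus of a characteristic function game. *SIAM J. Appl. Math.* 17, 1969.
21. N. Vafa, V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517.

## Appendix A. Proofs

We use two standard facts about a sum of $s\ge1$ independent variables, each uniform on an interval of length one. Its density is at most $\min(1,C/\sqrt s)$, and this density is 1-Lipschitz if $s\ge2$.

### A.1 Proof of Lemma 1

A coalition uses its capacities in order of decreasing margin. So, as a function of $t=d(S)$, the value $v(S)$ has slope $\alpha_i$ on consecutive intervals of length $q_i$, for $i\in S$ in increasing order, and slope $0$ afterwards. On the other hand,

$$\gamma(S)=\alpha_kt+\sum_{i\in S,\,i<k}(\alpha_i-\alpha_k)q_i.$$

The two functions agree on $I_S$. To the left of $I_S$, the slope of $e(S)$ is $\alpha_k-\alpha_i$ for some $i<k$. To the right it is $\alpha_k$, or $\alpha_k-\alpha_i$ for some $i>k$. This proves part 1.

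If $S\subseteq P$, then $I_S$ is a point and $\sigma(S)=-w(S)$. If also $k\pm1\in S$, the two linear pieces next to this point belong to companies $k-1$ and $k+1$. This proves part 2.

For $S=N\setminus R$ we have $d(S)-q(S\cap[k-1])=y_k+w(R)$, which proves part 3. ∎

### A.2 Proof of Lemma 2

Let $W=w([r])$. Let $\psi$ be the uniform density on $[-t,t]$. Let $\varphi$ be the centred Gaussian density with standard deviation $\eta=e^{-c_0r}\ge t$, where $c_0>0$ is a small constant. Put $\chi=\psi-\varphi$.

For a function $f$, let $Z_f$ be the average of $f(w(S))$ over all $S\supseteq U$. On the event in the lemma, $Z_\psi=0$, so $Z_\chi=-Z_\varphi$. We show that $Z_\varphi$ is usually large and $Z_\chi$ is usually small.

*The term $Z_\varphi$.* With $a=(W+w(U))/2$, Fourier inversion gives

$$Z_\varphi=\frac1{2\pi}\int e^{-\eta^2s^2/2}\cos(as)\prod_{i\notin U}\cos(w_is/2)\,ds.$$

If $|W|\le Q$, then $|a|\le2Q$. The integrand is then nonnegative for $|s|\le1/(2Q)$, and at least a positive constant for $|s|\le1/(2Q\sqrt r)$.

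For $|s|>1/(2Q)$, the variable $w_is/2$ is uniform on an interval of length at least $1/(4Q)$, so $\mathbb E|\cos(w_is/2)|\le1-c$. The expected absolute contribution of these $s$ is at most $C(1-c)^r/\eta$. This is exponentially small if $c_0$ is small enough. By Markov's inequality, outside an event of probability $Ce^{-cr}$,

$$|W|\le Q\quad\Longrightarrow\quad Z_\varphi\ge c/\sqrt r.\tag{4}$$

*The term $Z_\chi$.* We have

$$\int\chi=0,\qquad\int|\chi|\le2,\qquad\int|x\chi(x)|\,dx\le2\eta,\qquad\int\chi^2\le C/t.$$

The quantity $\mathbb E[e^{-W^2}Z_\chi^2]$ is the average, over pairs $S,S'\supseteq U$, of

$$T(S,S')=\mathbb E\big[e^{-W^2}\chi(w(S))\chi(w(S'))\big].$$

There are three kinds of pairs.

- Suppose $|S\setminus S'|\ge2$. Condition on the variables outside $S\setminus S'$ and integrate over $w(S\setminus S')$. This integrates a translate of $\chi$ against a $C$-Lipschitz function, giving at most $C\eta$ in absolute value. Since $\mathbb E|\chi(w(S'))|\le2$, we get $|T|\le C\eta$. The case $|S'\setminus S|\ge2$ is symmetric.
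- The other pairs with $S\ne S'$ form a fraction at most $Cr^22^{-r}$ of all pairs. The same conditioning gives $|T|\le4$.
- Pairs with $S=S'$ form a fraction at most $4\cdot2^{-r}$, and satisfy $T\le C/t$. For all but an exponentially small fraction of them, $r/4\le|S|\le3r/4$. In that case $w(S)$ and $W-w(S)$ are independent with densities at most $C/\sqrt r$, so $T\le C/(rt)$.

Hence $\mathbb E[e^{-W^2}Z_\chi^2]\le C2^{-r}/(rt)+Ce^{-cr}$. On the event in the lemma, (4) gives $e^{-W^2}Z_\chi^2\ge c/r$. Markov's inequality completes the proof. ∎

### A.3 Proof of Lemma 3

We choose the constants in turn, so that each failure event has probability at most $\zeta/10$.

*Part 1.* By Chebyshev's inequality, for a large constant $K$, the index $k$ exists and lies in $\mathcal K=\{j:|j-n/Q|\le K\sqrt n\}$. Since $Q>1$, this gives $1<k<n$.

Given $q$, the density of $d(N)$ is at most $C/\sqrt n$. So the probability that $d(N)$ is within $\delta$ of $q([j-1])$ or $q([j])$ for some $j\in\mathcal K$ is $O(K\delta)$. We take $\delta<1$ small.

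The index $k$ is independent of $\alpha$, and each spacing of $\alpha$ exceeds $s$ with probability $(1-s)^n$. This gives the bounds on the two gaps. We may also assume $\min_iq_i\ge n^{-2}$, which fails with probability $O(1/n)$.

The remaining steps are union bounds over $j\in\mathcal K$. For each $j$, we define $P$, $w$ and $\sigma$ as if $j$ were marginal.

*The bound on $X_L$.* Fix $j$, $q$ and $S\neq\emptyset$. The condition $0<|\sigma(S)|\le L\tau$ confines $d(S)$ to a set of measure at most $2L\tau$. The condition $k=j$ confines $d(N)$ to an interval of length at most $Q$.

If $n/4\le|S|\le3n/4$, the two conditions hold together with probability at most $CL\tau/n$. The other sets form an exponentially small fraction of all sets, and each has probability at most $2L\tau$. Summing over $j$ and $S$,

$$\mathbb E[X_L\mathbf 1_{k\in\mathcal K}]\le C\sqrt n\cdot2^n\cdot L\tau/n=CL.$$

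*Part 2.* Taking $L$ small in this bound, we may assume that $|w(S)|\ge c\tau$ for all nonempty $S\subseteq P$. Lemma 1(1) then gives $e_1\ge c\tau/n$.

If $k=j$, then $|w(P)|=|d_k-y_k|\le Q$. Condition on $q$ and apply Lemma 2 to $P$, with $U=\{j-1,j+1\}$ and $t=L'\tau$. Summed over $j$, the failure probability is $C/L'+o(1)$. For a large constant $L'$, Lemma 1(2) now gives $e_1\le C\tau/n$.

*Part 3.* Fix $j$, a nonempty $S\subseteq P$, and a member $i_0$ of $S$. Given all data except $d_{i_0}$, the probability that $|w(S)|\le n\tau$ is at most $2n\tau$.

All but a fraction $e^{-cn}$ of the sets $S$ have at least $cn$ members on each side of $j$. Members before $j$ are small sellers, and members after $j$ are small buyers, independently and with probability bounded away from zero. For such a set, Chernoff's bound shows that $S\setminus\{i_0\}$ has linearly many of both, except with probability $e^{-cn}$.

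The expected number of violating pairs $(j,S)$ is therefore at most $Cn\cdot2^ne^{-cn}\cdot n\tau=o(1)$.

*Part 4.* Apply Lemma 2 with $U=\{i\}$ and $t=n^22^{-n}$. Summed over $i$ and $j$, the failure probability is $O(n^{-1/2})$. ∎

### A.4 Proof of Lemma 4

Setting $z_i=b$ for all $i\in P$ makes every excess in (2) at least $b$. Hence $\epsilon^*\ge b>0$. The points at which all these excesses are positive are thus dense in the core, and they include the least core. It suffices to consider such a point $\gamma-z$. By (2), Lemma 1(3) and Lemma 3(1),

$$z(R)\ge0\quad\text{whenever }R\subseteq P\text{ and }|w(R)|\le\delta.\tag{5}$$

Likewise $z_i>0$ for every small seller and every small buyer.

*Many small companies have small $z_i$.* Let $S_1\subseteq P$ attain $e_1$. Then $|w(S_1)|\le e_1/g\le C\tau$, so Lemma 3(3) applies to $S_1$.

Build a set $H\subseteq S_1$ one member at a time. Add a small seller when $w(H)\le0$ and a small buyer otherwise, and stop when the required kind runs out. Throughout, $|w(H)|\le\delta/2$. The final set has at least $cn$ members of one kind, and hence linearly many of both.

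Since $|w(S_1\setminus H)|\le\delta$, (5) and (2) give $z(H)\le z(S_1)\le e_1=nb$. So, for some constant $C_1$, at least $cn$ small sellers and at least $cn$ small buyers have $z_i\le C_1b$. Call them *cheap*. For a cheap company, the excess of $N\setminus\{i\}$ is $z_i$. At a least core point this shows $\epsilon^*\le C_1b$.

*A supporting price.* Consider the convex function

$$f(\theta)=\sum_{i\in P}\max(\theta w_i-z_i,0).$$

It tends to infinity in both directions, so it has a minimizer $\theta$. For all $R'\subseteq P$ we have $z(R')\ge\theta w(R')-f(\theta)$. It remains to show that $|\theta|$ and $f(\theta)$ are at most $Cb$. The argument is symmetric under $w\mapsto-w$, so assume $\theta\ge0$.

Let $R_0=\{i:\theta w_i>z_i\}$, and call $i$ *tied* if $\theta w_i=z_i$. Add to $R_0$ the tied companies with $w_i<0$. The net supply of this set is the left derivative of $f$ at $\theta$, which is at most $0$. Adding instead the tied companies with $w_i>0$ gives the right derivative, which is at least $0$. Passing from the first set to the second one element at a time, we find a set $R$ with

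$$0\le w(R)\le Q,\qquad f(\theta)=\theta w(R)-z(R).$$

No small buyer lies in $R$, because $\theta w_i\le0<z_i$ for such a company. Adding at most $4Q/\delta$ cheap buyers to $R$ brings its net supply into $[0,\delta]$. By (5), $z(R)\ge-Cb$, and so

$$f(\theta)\le\theta Q+Cb.$$

The cheap sellers give $f(\theta)\ge cn(\theta\delta/4-C_1b)$. For large $n$ these two bounds force $\theta\le Cb$, and hence $f(\theta)\le Cb$. ∎

### A.5 Proof of Theorem 2

Consider a typical game. By Lemmas 3(2) and 4, both $b$ and $\epsilon^*$ lie between constant multiples of $\tau/n^2=n^{-3/2}2^{-n}$. Since $\epsilon^*>0$, the core has dimension $n-1$. For a small seller $i$ we have $e(N\setminus\{i\})=0$, so $\gamma$ is not in the least core.

Let $\gamma-z$ be in the core and let $i\in P$. Lemma 4 gives $z_i\ge-Cb$. With $S\ni i$ as in Lemma 3(4), it also gives

$$z_i=z(S)-z(S\setminus\{i\})\le e(S)+Cb\le n^22^{-n}+Cb.$$

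Since $z_k=-z(P)$, we obtain $\|z\|_\infty\le(n-1)(n^22^{-n}+Cb)\le n^32^{-n}$ for large $n$. As $\zeta$ is arbitrary, the theorem follows. ∎

### A.6 Proof of Lemma 5

*Part 1.* Let $\gamma-z$ be in the least core, and let $C_2$ be a constant for which Lemma 4 holds. For a large constant $K$, put $z'_i=\min(z_i,Kb)$ for $i\in P$, and $z'_k=-z'(P)$. We claim that $\gamma-z'$ is also in the least core.

The excesses of subsets of $P$ have not decreased. Now let $R\subseteq P$ and $U=\{i\in R:z_i>Kb\}$. If $U=\emptyset$, the excess of $N\setminus R$ is unchanged. Otherwise, Lemma 4 applied to $R\setminus U$ gives

$$z'(R)\ge Kb|U|-C_2b\,(1+|w(R)|+Q|U|).$$

By Lemma 1, $e(N\setminus R)\ge g\max(|w(R)|-Q,0)$, and $g\ge C_2b$ for large $n$. Therefore

$$e(N\setminus R)+z'(R)\ge Kb|U|-C_2b\,(1+Q+Q|U|)\ge C_2b\ge\epsilon^*,$$

provided $K\ge C_2(2+2Q)$. This proves the claim.

We have $|z'_i|\le Cb$ on $P$, so $|z'(S)|\le Cnb$ for every $S\subseteq N$. If $\lambda_S>0$, complementary slackness gives $e(S)=\epsilon^*+z'(S)\le Ce_1$. Hence $|\sigma(S)|\le e(S)/g\le C\tau$.

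*Part 2.* Let $\lambda$ be optimal. The coalitions without $k$ have total weight $\pi(\lambda)$. By (3) and Lemma 4, $\pi(\lambda)\,nb\le\epsilon^*\le C_2b$. So the mean of $|N\setminus S|$ under $\lambda$, which equals $n\pi(\lambda)$, is at most $C_2$. With $r_0=\lceil2C_2\rceil$, the coalitions with $|N\setminus S|\le r_0$ have weight at least $1/2$.

If $x$ is $\xi$-optimal, the numbers $x(S)-v(S)-\epsilon^*+\xi$ are nonnegative. By (3), their mean under $\lambda$ is at most $2\xi$. So one of them is at most $4\xi$ for a coalition with $1\le|N\setminus S|\le r_0$. ∎

### A.7 Proof of Lemma 6

*$F$ is nearly linear on short intervals.* Fix all data except $d_i$. Each $v(S)$ is concave in $d_i$, with slopes in $[0,1]$. Let $V$ be the sum of $v(S)$ over all proper nonempty $S$. By (3),

$$F+V=\min_\lambda\Big[(1-\pi(\lambda))\,v(N)+\sum_S(1-\lambda_S)\,v(S)\Big].$$

Both $F+V$ and $V$ are thus concave in $d_i$, with slopes in $[0,2^n]$. Hence the slope of $F$ has total variation at most $2^{n+1}$ on $[0,1]$.

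Divide $[0,1]$ into cells of length $\ell$, the largest power of two not exceeding $n^{-15}2^{-n}$. On the cell containing $d_i$, the slope of $F$ oscillates by at most $2n^{-15}$ in expectation. Call $i$ *regular* if this oscillation is at most $n^{-13}$. All $i$ are regular, except with probability at most $2/n$.

*The algorithm.* Run the estimator once at $d$, with result $E_0$. For each $i$, perform $n^5$ independent trials of the following kind.

1. Draw $t_1$ and $t_2$ uniformly from the cell of $d_i$.
2. Run the estimator with $d_i$ replaced by $t_1$ and by $t_2$, with results $E_1$ and $E_2$.
3. Let $L$ be the affine function with $L(t_1)=E_1$ and $L(t_2)=E_2$.
4. Accept if $|t_1-t_2|\ge n^{-3}\ell$ and $|L(d_i)-E_0|\le10n^{-10}\ell$.

Let $\tilde G_i$ be the slope of $L$ in the first accepted trial, or $0$ if there is none.

*Analysis.* Call an estimate *correct* if its error is at most $4\xi$. Fix $i$, and condition on the cell of $d_i$ and on all other data. This determines whether $i$ is regular; suppose that it is. The point $d_i$ is uniform in its cell and independent of the functions $L$ in the trials for $i$.

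Let $L_0$ be the chord of $F$ over the cell. Its slope is within $n^{-13}$ of $\partial_iF(d)$. Since $4\xi\le n^{-13}\ell$, every correct estimate is within $2n^{-13}\ell$ of $L_0$.

We first show that some trial is accepted. Let $\rho_i$ be the conditional probability that $E_0$ is correct. The event that $E_0$ is correct and $\rho_i\le n^{-2}$ has probability at most $n^{-2}$. If $\rho_i>n^{-2}$, then a trial has two correct estimates and $|t_1-t_2|\ge n^{-3}\ell$ with probability at least

$$\rho_i(\rho_i-2n^{-3})\ge n^{-4}/2.$$

Such a trial occurs, except with probability $e^{-n/2}$. In it, the slopes of $L$ and $L_0$ differ by at most $4n^{-10}$. If $E_0$ is correct, then $|L(d_i)-E_0|\le8n^{-10}\ell$, and the trial is accepted.

We next show that no bad trial is accepted. Suppose that the slopes of $L$ and $L_0$ differ by more than $n^{-3}/2$. If the trial is accepted and $E_0$ is correct, then $|L(d_i)-L_0(d_i)|\le12n^{-10}\ell$. Given $L$, this confines $d_i$ to an interval of length at most $48n^{-7}\ell$, an event of probability at most $48n^{-7}$.

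There are $n^6$ trials in all. Summing the failure probabilities, we find that a correct $E_0$ implies $\|\tilde G-\nabla F(d)\|_\infty\le n^{-3}$, outside an event of probability $O(1/n)$. ∎

### A.8 Proof of Lemma 7

Put $d_i=u_i$ and $q_i=Qu_{n+i}$, and draw sorted margins independently. This produces the random game. Take $\zeta=\rho/8$.

By Lemma 5(2), the assumed algorithm yields an estimate of $\epsilon^*$ within $4\xi$ with probability at least $\rho-\zeta$. The extra $\xi$ covers the use of truncated data to evaluate $v$. By Lemma 6, we obtain $\tilde G$ within $n^{-3}$ of $G=\nabla F(d)$ with probability at least $\rho-\zeta-o(1)$.

Let $L$ be the constant in Lemma 5(1). By Lemma 3 and Markov's inequality, there is a constant integer $J$ such that the game is typical and $X_L\le J$ with probability at least $1-2\zeta$. All these events hold together with probability at least $\rho/2$. Assume that they do.

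*The form of the gradient.* Near $d$, the index $k$ is constant and each $e(S)$ is affine in $d(S)$, with some slope $g_S$. Let $\lambda$ be optimal in (3) at $d$. As a function of the demands, $\sum_S\lambda_Se(S)$ is at least $F$, with equality at $d$. The two gradients therefore agree:

$$G=\sum_S\lambda_Sg_S\mathbf 1_S.$$

Let $\mathcal S$ be the family of coalitions with $\mu_S:=\lambda_Sg_S\ne0$. By Lemmas 1 and 5(1), $|\mathcal S|\le J$ and $\|G\|_\infty\le1$, and every $S\in\mathcal S$ satisfies

$$0<|\sigma(S)|\le L\tau,\qquad\mu_S\,\sigma(S)>0.$$

The coalitions without $k$ have $|g_S|\ge g\ge c/n$ and total weight at least $1/n$. Hence $\mu=\max_S|\mu_S|\ge c/n^2$.

*Rounding.* By Dirichlet's theorem on simultaneous approximation, there is an integer $t$ with $1\le t\le(4J)^J$ such that each $t\mu_S/\mu$ is within $1/(4J)$ of an integer $m_S$. Put $\theta=t/\mu\le Cn^2$ and $a=\sum_{S\in\mathcal S}m_S\mathbf 1_S$. Then $\|a\|_\infty\le C$ and $\|\theta G-a\|_\infty\le1/4$.

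Let $\theta'$ be the multiple of $1/10$ nearest to $\theta$. Then

$$\|\theta'\tilde G-a\|_\infty\le\tfrac14+\tfrac1{10}+C/n<\tfrac12.$$

So $a$ is the rounding of $\theta'\tilde G$, for one of $O(n^2)$ values of $\theta'$ that we can enumerate.

*The integer combination.* Each $m_S$ is zero or has the sign of $\sigma(S)$, and some $m_S$ equals $\pm t$. Hence

$$0<\sum_{S\in\mathcal S}m_S\,\sigma(S)\le C\tau.$$

For $S\in\mathcal S$, the imbalance $\sigma(S)$ equals $d(S)-q(S\cap[k-1])$, or this number minus $q_k$. So, for some integer $a_0$ with $|a_0|\le C$,

$$0<\sum_{i\in N}a_id_i-\sum_{i<k}a_iq_i-a_0q_k\le C\tau.$$

The coefficients cannot all vanish, since the expression is positive. Multiplying by the denominator of $Q$ turns it into $\langle y,u\rangle$ for a nonzero integer vector $y$ with the required bounds. The algorithm tries all $\theta'$ and $a_0$, and returns any candidate that meets these bounds. ∎

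### A.9 Proof of Theorem 1

Given $\kappa$, choose a prime $p\in[\kappa^3,2\kappa^3]$. Let $M=p^\kappa$ and $n=\lceil\log_2M\rceil=O(\kappa\log\kappa)$.

Let $[A_1\,|\,A_2]$ be uniform in $\mathbb Z_p^{\kappa\times(2n+\kappa)}$, with $A_2$ square. With probability $1-o(1)$ the matrix $A_2$ is invertible, and then $A=A_2^{-1}A_1$ is uniform. Represent its entries in $\{0,\dots,p-1\}$, and read column $i$ as the integer $m_i=\sum_{j=1}^\kappa A_{ji}p^{j-1}$.

Draw $r_i$ uniformly from $[0,1]$ and put $u_i=(m_i+r_i)/M$. Then $u$ is uniform in $[0,1]^{2n}$. With probability at least $\rho/2$, Lemma 7 finds a nonzero $y$ with $\|y\|_\infty\le C$ and $|\langle y,u\rangle|\le C\tau$.

Since $M\tau\le\sqrt n$, the integer $h_0=-\sum_iy_im_i$ satisfies $|h_0|\le Cn$. Let $s_j=\sum_iA_{ji}y_i$, so that $|s_j|\le Cnp$ and

$$h_0+\sum_{j=1}^\kappa s_jp^{j-1}=0.$$

By induction on $j$, the carries $h_j=(h_{j-1}+s_j)/p$ are integers of size $O(n)$. With $h=(h_0,\dots,h_{\kappa-1})$ we have $Ay+h\equiv0\pmod p$, that is,

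$$A_1y+A_2h\equiv0\pmod p.$$

The vector $(y,h)$ is nonzero, and its norm is at most $B=O(n\sqrt\kappa)=O(\kappa^{3/2}\log\kappa)$. Theorem 3 applies, with approximation factor $B\cdot\tilde O(\sqrt\kappa)=\tilde O(\kappa^2)$. ∎

### A.10 Proof of Corollary 1

Truncation changes each $v(S)$ by $O(n4^{-n})$. By (3), it changes $\epsilon^*$ by the same order. So every least core point of the rounded game is $\xi$-optimal for the random game. Every vector within $\xi/n$ of the nucleolus in each coordinate is also $\xi$-optimal.

A characterization set listed in polynomial time has polynomial size. The Maschler scheme restricted to it computes the nucleolus of the rounded game in polynomial time.

In all three cases Theorem 1 applies. ∎
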